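# A SQUARE ROOT LIMIT FOR SECANT/FINITE DIFFERENCE ALGORITHMS WITH COLUMNWISE ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's secant/finite difference algorithm saves one function evaluation per iteration and bounds the error in each column of the approximate Jacobian by that column's own Lipschitz constant. This paper determines how far the saving can go when such a bound is kept. For every sparsity pattern we characterize the least number $\nu$ of function values from which a deterministic procedure can obtain a columnwise bound. It satisfies $\nu>\sqrt{2\delta}$, where $\delta$ is the number of differences in an optimal direct determination of the Jacobian. The main result is that this inequality is asymptotically sharp. We construct patterns, necessarily of very large order, on which $(1+o(1))\sqrt{2\delta}$ evaluations per iteration suffice. The algorithm retains Li's local $q$-superlinear convergence and $r$-order estimate, although it need not satisfy the secant equation. For all patterns with a fixed bound on the row length, $\nu$ has order $\delta/\log\delta$.

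**Key words.** cover-free family, direct determination, finite difference, Jacobian, lower bound, secant method, sparsity

**AMS subject classifications.** 65H10, 65D25, 05D40

## 1. Introduction

Let $F=(f_1,\dots,f_n)^T$ be continuously differentiable on an open convex set $D\subset\mathbb R^n$. We wish to solve $F(x)=0$ by steps
$$\bar x=x+s,\qquad s=-B^{-1}F(x),$$
and we ask how many values of $F$ are needed to form the next approximation $\bar B$ to the Jacobian. The Jacobian vanishes outside a known set $M$ of index pairs, called the pattern. Let $S_i=\{j:(i,j)\in M\}$ and $\rho=\max_i|S_i|$. We assume $\rho\ge2$.

Curtis, Powell, and Reid [3] perturb together columns that share no row. Coleman and Moré [2] identified the least number $p$ of groups in such a *consistent partition* as a chromatic number. The resulting algorithm costs $p+1$ evaluations per iteration.

Li's secant/finite difference (SFD) algorithm [9] arranges the differences along a path from $x$ to $\bar x$ and costs $p$ evaluations. Its analysis assumes
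$$\|(F'(y)-F'(y'))e_j\|\le\alpha_j\|y-y'\|,\qquad y,y'\in D,\quad j=1,\dots,n,\tag{1.1}$$
with $\alpha_j>0$. When no component of $s$ vanishes, the proof of [9, Thm. 2.1] gives the *columnwise estimate*
$$\|(F'(\bar x)-\bar B)e_j\|\le C\alpha_j\|s\|,\qquad j=1,\dots,n,\tag{1.2}$$
with $C=1$. Thus a rapidly varying column does not spoil the approximation of the others.

Fewer differences may suffice if the groups overlap. This is the element isolation approach of Newsam and Ramsdell [11]. Its optimum was characterized by Hossain and Steihaug [6], and can be described as follows.

**Definition 1.1.** A *direct cover* of $M$ is a family of sets of columns such that, for every $(i,j)\in M$, some member $W$ satisfies $W\cap S_i=\{j\}$. The least size of a direct cover is denoted by $\delta$.

If the entries are read directly from a list of differences, each costing one new evaluation, then at least $\delta$ evaluations are needed. Methods that solve linear systems for the entries need only $\rho$ differences [11]; see [1] for recent results on matrix-vector products. However, these methods do not in general satisfy (1.2).

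The SFD algorithm has a feature that the count $\delta$ does not exploit: it subtracts values at two auxiliary points. Now $q$ points provide $\binom q2$ differences, and different rows may use different ones.

**Definition 1.2.** Two vectors $u,v\in\mathbb R^n$ *isolate* $(i,j)\in M$ if $u_j\ne v_j$ and $u_l=v_l$ for all $l\in S_i\setminus\{j\}$. A set $U$ is *isolating* if every element of $M$ is isolated by two of its members. The least size of an isolating set is denoted by $\nu$.

For example, take the pattern
$$\begin{bmatrix}\times&0&0&\times\\ \times&\times&0&\times\\ 0&\times&\times&0\\ \times&0&\times&\times\end{bmatrix}.\tag{1.3}$$
Here $p=\delta=4$. Indeed, in a direct cover with three sets, row 2 forces the sets to meet $\{1,2,4\}$ in its three singletons. Row 4 then puts column 3 in the set containing column 2 and in no other, so row 3 fails. On the other hand,
$$U=\{(0,0,0,0),\ (1,0,1,0),\ (1,1,0,0),\ (1,1,1,1)\}$$
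is isolating. Row 2 uses the points in the order shown, row 4 exchanges the middle two, and rows 1 and 3 omit the second. The first and last points correspond to $x$ and $\bar x$. So three new evaluations suffice, against four for SFD.

The paper contains the following results.

1. A deterministic procedure can guarantee (1.2), for some $C$ independent of $F$, from $q$ function values if and only if $q\ge\nu$. Moreover, $\delta\le\binom\nu2$.
2. For fixed $\rho$, every pattern has $\nu=\Theta(\delta/\log\delta)$.
3. There are irreducible patterns with $\nu\to\infty$ and $\delta=(1-o(1))\binom\nu2$.
4. For large $n$, the largest ratio $\delta/\nu$ among patterns of order $n$ lies between $c\ln n/(\ln\ln n)^8$ and $6\ln n$, where $c>0$ is absolute.

The third is the main result. It says that the $\binom q2$ differences supplied by $q$ evaluations can form an asymptotically optimal direct cover.

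Related ideas occur in other fields. Morris [10] uses one function value in several difference quotients for sensitivity analysis. Pairs of queries that differ in just one variable of a given set occur in attribute-efficient learning [4]. Direct covers are a form of cover-free families [5], [8], and we indicate below where arguments from that subject are used.

Section 2 describes the algorithm, and §3 treats its local convergence. The lower bound and the case of bounded rows are in §4. The extremal patterns are constructed in §5.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_j$ for the unit vectors, $\mathbf 1$ for the vector of ones, $\circ$ for the componentwise product, and $\lg$ for $\log_2$.

## 2. The paired difference algorithm and its properties

An isolating set remains isolating when the values in any one coordinate are relabeled injectively. We may therefore assume, without changing its size, that
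$$U\subset[0,1]^n,\qquad \mathbf 1\in U.\tag{2.1}$$
For each $(i,j)\in M$ fix an isolating pair $u,v\in U$. If $s_j\neq0$, put
$$\bar b_{ij}=\frac{f_i(x+s\circ u)-f_i(x+s\circ v)}{s_j(u_j-v_j)}.\tag{2.2}$$
Entries outside $M$ are zero.

**Theorem 2.1.** *Suppose that (1.1) holds, that $x+s\circ u\in D$ for all $u\in U$, and that no component of $s$ is zero. Then (1.2) holds with $C=|U|$.*

*Proof.* On the segment joining the two points in (2.2), the only variable of $S_i$ that changes is the $j$th. Hence
$$\bar b_{ij}=\int_0^1\partial_jf_i\bigl(x+s\circ(v+\xi(u-v))\bigr)\,d\xi.\tag{2.3}$$
Every point of this segment is within $\|s\|$ of $\bar x$. Thus, for fixed $j$ and each pair $u,v$, the vector
$$\int_0^1\bigl[F'(\bar x)-F'(x+s\circ(v+\xi(u-v)))\bigr]e_j\,d\xi$$
has norm at most $\alpha_j\|s\|$. Each nonzero component of $(F'(\bar x)-\bar B)e_j$ is the corresponding component of one of these $\binom{|U|}2$ vectors. Summing squares gives the result. ∎

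Formula (2.3) also shows that the error in a single entry is at most $\|s\|$ times the Lipschitz constant of that entry.

**Algorithm 2.2.** Let $U$ be an isolating set satisfying (2.1), and let $x^{-1},x^0$ differ in every component. For $k=0,1,\dots$:

1. Put $s^{k-1}=x^k-x^{k-1}$, and obtain $F(x^{k-1}+s^{k-1}\circ u)$ for $u\in U$.
2. If $s_j^{k-1}\ne0$, compute column $j$ of $B_k$ from (2.2) with $x=x^{k-1}$ and $s=s^{k-1}$. Otherwise keep column $j$ of $B_{k-1}$.
3. Put $x^{k+1}=x^k-B_k^{-1}F(x^k)$.

The value for $u=0$ is known from the preceding iteration. Every iteration after the first therefore costs $|U\setminus\{0\}|$ evaluations, including that of $F(x^k)$. The SFD algorithm is the case in which $U$ consists of the partial sums of the indicator vectors of a consistent partition, and consecutive points are paired.

## 3. Local convergence properties

The conclusions of [9, Thms. 4.1 and 4.2] hold for every isolating set. The proof follows Li's argument.

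**Theorem 3.1.** *Suppose that (1.1) holds, that $F(x^*)=0$ for some $x^*\in D$, and that $A=F'(x^*)$ is nonsingular. If $x^{-1},x^0$ are sufficiently close to $x^*$, then Algorithm 2.2 is well defined and converges $q$-superlinearly to $x^*$.*

*If, in addition, no component of the step vanishes in more than $\mu$ consecutive iterations, then the $r$-order is at least the positive root $\tau$ of $\tau^{\mu+2}=\tau^{\mu+1}+1$. For $\mu=0$ this is $(1+\sqrt5)/2$.*

*Proof.* Let $\varepsilon_k=\|x^k-x^*\|_\infty$. Suppose that $x^{-1},\dots,x^k$ lie in a cube of small radius $\varepsilon$ about $x^*$. The cube contains all the segments used so far in (2.3), so $\|B_k-A\|=O(\varepsilon)$, uniformly in $k$. Hence $B_k^{-1}$ is uniformly bounded. With $\omega_k=F(x^k)-A(x^k-x^*)=O(\varepsilon_k^2)$, we have
$$x^{k+1}-x^*=B_k^{-1}\bigl[(B_k-A)(x^k-x^*)-\omega_k\bigr].\tag{3.1}$$
For small $\varepsilon$, induction gives $\varepsilon_{k+1}\le\varepsilon_k/2$ for all $k\ge0$.

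For each $j$, either $s_j^k=0$ for all large $k$, or column $j$ is recomputed infinitely often. In the second case $B_ke_j\to Ae_j$ by (2.3). Thus $(B_k-A)s^k=o(\|s^k\|)=o(\varepsilon_k)$. The identity
$$A(x^{k+1}-x^*)=(A-B_k)s^k-\omega_k$$
now gives $\varepsilon_{k+1}=o(\varepsilon_k)$.

Under the additional hypothesis, each column of $B_k$ comes from a step $s^l$ with $l\ge k-\mu-1$. By (2.3) and (3.1), $\varepsilon_{k+1}\le C_1\varepsilon_k\varepsilon_{k-\mu-1}$ for large $k$. Choose $\lambda<1$ so that $C_1\varepsilon_k\le\lambda^{\tau^k}$ for $\mu+2$ consecutive large indices. Since $\tau^{k+1}=\tau^k+\tau^{k-\mu-1}$, this inequality holds for all later indices. ∎

## 4. A lower bound on the number of function values

A *$q$-point procedure* is a deterministic rule that, given $M$, $x$ and $\bar x$, evaluates $F$ at no more than $q$ points and returns a matrix $\bar B$. The points may lie anywhere and may depend on earlier values. The output may be any function of the data. A value carried over from an earlier iteration, such as $F(x)$, counts among the $q$.

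**Theorem 4.1.** *Fix $M$, $x$, $\bar x$ and $C$. Suppose that a $q$-point procedure satisfies (1.2) whenever $F\in C^\infty(\mathbb R^n,\mathbb R^n)$ has pattern $M$ and satisfies (1.1). Then $q\ge\nu$.*

*Proof.* If column $j$ of $F'$ is constant, then $\alpha_j$ may be taken arbitrarily small. The procedure must therefore return that column exactly.

Run the procedure on $F_0(y)=Ay$, where $A$ is any matrix with pattern $M$. Let $U$ be the set of points evaluated, and suppose that no pair in $U$ isolates some $(i,j)\in M$. Let $\pi$ be the projection onto the coordinates in $S_i\setminus\{j\}$. For $u,v\in U$, the equality $\pi u=\pi v$ implies $u_j=v_j$. Hence there is a smooth function $\varphi$ with bounded derivatives such that $\varphi(\pi u)=u_j$ on $U$. (If $S_i=\{j\}$, it is a constant.) For $\varepsilon\ne0$ put
$$F_1(y)=Ay+\varepsilon\bigl(y_j-\varphi(\pi y)\bigr)e_i.$$

This map has pattern $M$ and a Lipschitz Jacobian, and it agrees with $F_0$ on $U$. The procedure thus makes the same evaluations and returns the same matrix for both maps. But the $j$th columns of their Jacobians are the distinct constants $Ae_j$ and $Ae_j+\varepsilon e_i$, a contradiction. So $U$ is isolating. ∎

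By Theorems 2.1 and 4.1, $\nu$ is exactly the number of values needed for (1.2) when no component of $s$ vanishes. An algorithm that carries over only $F(x)$ needs at least $\nu-1$ new values. Since $A$ and $\varepsilon$ are arbitrary, restricting attention to maps with nonsingular Jacobians does not help.

**Lemma 4.2.** *Every pattern satisfies*
$$\rho\le\nu-1\le\delta\le p,\qquad \delta\le\binom\nu2,\qquad \delta\le\lceil3\rho\ln(n\rho)\rceil.\tag{4.1}$$

*Proof.* The differences of an isolating set, restricted to $S_i$, span a space of dimension $|S_i|$. Hence $\nu-1\ge\rho$. The origin and the indicator vectors of a direct cover form an isolating set. A consistent partition is a direct cover, and so is the family of supports of the pairwise differences of an isolating set.

The last inequality comes from the standard random construction of cover-free families. Include each column in $W$ independently with probability $1/\rho$. Then $W\cap S_i=\{j\}$ with probability at least $\rho^{-1}(1-1/\rho)^{\rho-1}>1/(3\rho)$. With $t$ independent sets, the expected number of entries that are missed is less than $n\rho\exp(-t/(3\rho))$. This is at most one for the stated $t$. ∎

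When the rows are short, $\nu$ is of smaller order than $\delta$ on every pattern.

**Theorem 4.3.** *For each $\rho\ge2$ there is a $p_0$ such that every pattern with maximal row length $\rho$ and $p\ge p_0$ satisfies*
$$\lg p\le\delta\le\lceil3\rho^2\ln p\rceil,\qquad \frac{\ln p}{\ln\ln p}\le\nu\le\Bigl\lceil\frac{2\rho^2\ln p}{\ln\ln p}\Bigr\rceil.$$
*In particular, $\nu=\Theta(\delta/\log\delta)$, with constants depending only on $\rho$.*

*Proof.* Two columns that share a row cannot belong to exactly the same members of a direct cover. Hence $p\le2^\delta$. Similarly, column $j$ partitions an isolating set according to the value of $u_j$, and columns that share a row give different partitions. Hence $p\le\nu^\nu$. These inequalities give the lower bounds.

For the upper bounds, fix a consistent partition into $p$ groups and treat all columns of a group alike. It suffices to isolate each group $c$ from each set $T$ of $\rho-1$ other groups. There are at most $p^\rho$ such requirements, so the random construction in Lemma 4.2 gives the bound on $\delta$.

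Let $q$ be the asserted upper bound on $\nu$, and let $\sigma=\lfloor(q/2)^{1/(\rho-1)}\rfloor$. At each of $q$ points, give each group an independent uniform value in $\{1,\dots,\sigma\}$. The values on $T$ divide the points into at most $\sigma^{\rho-1}\le q/2$ classes. The requirement $(c,T)$ fails only if the value of $c$ is constant on every class, which has probability at most $\sigma^{-q/2}$. As $p\to\infty$,
$$\frac q2\ln\sigma=(1+o(1))\frac{\rho^2}{\rho-1}\ln p>\rho\ln p.$$
Thus all requirements hold simultaneously with positive probability. ∎

## 5. Patterns that attain the square root bound

We now show that the inequality $\delta\le\binom\nu2$ is asymptotically sharp. Throughout this section $m$ is a sufficiently large integer and $L=\lceil\lg m\rceil$.

**Theorem 5.1.** *There is an irreducible pattern with full diagonal, of order $n\le2^{8mL^8}$, that has an isolating set of $m+4$ vectors in $\{0,1\}^n$, including $0$ and $\mathbf 1$, and for which*
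$$\delta>(1-L^{-1/2})\frac{m^2}2.$$
*On this pattern Algorithm 2.2 uses $m+3=(1+o(1))\sqrt{2\delta}$ evaluations per iteration.*

The main columns of the pattern will be indexed by the cube $Q=\{0,1\}^m$. Call $S\subset Q$ *admissible* if each $y\in S$ has one of the following properties:

- for some coordinate $c$, no other member of $S$ has the value $y_c$ at $c$;
- for some coordinates $a,b$, it is the only member of $S$ whose values at $a$ and $b$ differ.

All admissible sets will be served by the same evaluation points. We need admissible sets that no small direct cover can serve.

For $K\subset\{1,\dots,m\}$, let $Q(z,K)$ be the subcube of vectors that agree with $z$ on $K$. The coordinates outside $K$ are called *free*. The *density* of a subset of a subcube is its size divided by that of the subcube.

Let $W\subset Q$ and $K$ be fixed, let $z$ be uniform in $Q$, and let $g$ be the density of $W\cap Q(z,K)$. Conditioning on $z|_K$ gives
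$$\mathbb E[1_W(z)\,\psi]=\mathbb E[g\psi],\qquad \Pr(z\in W,\ g\le\theta)\le\theta,\tag{5.1}$$
for every function $\psi$ of $z|_K$ and every $\theta>0$.

Fix $0<\eta\le1/25$, and let $y$ be uniform in a nonempty subset $X$ of a subcube. A free coordinate is *biased for $X$* if $y$ takes one of the two values there with probability less than $\eta$. A pair $\{a,b\}$ of free coordinates is *biased for $X$* if $\Pr(y_a=y_b)<\eta$. The empty set has no biased pairs. Put
$$h=-\eta\lg\eta-(1-\eta)\lg(1-\eta)<\tfrac14,\qquad \kappa=2^{6h-1}.$$

**Lemma 5.2.** *If $X$ has density $g>0$, then at most $2\lg(1/g)$ coordinates are biased. The number $\beta$ of biased pairs satisfies*
$$\beta\le2\lg^2(1/g),\qquad g\beta\le\kappa.$$

*Proof.* We use entropy, as in the proof of Chang's inequality in [7]. Suppose that $d$ independent linear forms over $GF(2)$ in the free coordinates each take one of their values with probability less than $\eta$. Complete them to a basis. If there are $m'$ free coordinates, subadditivity of entropy gives $m'-\lg(1/g)\le dh+m'-d$. Thus
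$$g\le2^{-d(1-h)},\qquad d\le\tfrac43\lg(1/g).\tag{5.2}$$
This proves the assertion about coordinates.

Among any three bits, two are equal. Since $3\eta<1$, the graph of biased pairs has no triangle. Let $d$ be the number of edges in a spanning forest of this graph. The forms $y_a+y_b$ on these edges are independent, so (5.2) applies.

Choose one vertex in each component and identify the chosen vertices. This gives a triangle-free graph with $d+1$ vertices and $\beta$ edges. By Mantel's theorem, a triangle-free graph on $k$ vertices has at most $k^2/4$ edges. Hence
$$\beta\le\lfloor(d+1)^2/4\rfloor\le\min\{d^2,2^{d-1}\}.$$
The first bound on $\beta$ follows from (5.2). If $d\le6$, then $g\beta\le2^{dh-1}\le\kappa$. If $d\ge7$, then $g\beta\le2^{-3d/4}(d+1)^2/4<1/2\le\kappa$. ∎

**Lemma 5.3.** *Let $t=\lfloor(1-L^{-1/2})m^2/2\rfloor$. There is a random admissible set $S$, with a distinguished member $z$, such that for every fixed family $W_1,\dots,W_t\subset Q$,*
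$$\Pr\bigl(W_l\cap S\ne\{z\}\text{ for all }l\bigr)\ge2^{-7mL^8}.$$

*Proof.* Put
$$\eta=1/L,\qquad r=\lfloor m/L^2\rfloor,\qquad\theta=3L^3/r,\qquad\Delta=3L^{10}.$$
Divide the $m$ coordinates into blocks $I_1,\dots,I_r$ of size $2L$, a set $R$ of size $\lfloor m/L\rfloor$, and a remainder $P$. Then
$$N:=\binom{|P|}2=(1-O(1/L))\frac{m^2}2.$$

Choose the following uniformly and independently: a vector $z\in Q$, a pair $\{a,b\}\subset P$, and a sequence $I_{r+1},\dots,I_{2r}$ of disjoint two-element subsets of $R$. Define
$$K_i=\begin{cases}(I_1\cup\dots\cup I_r\cup R)\setminus I_i,&1\le i\le r,\\ (I_1\cup\dots\cup I_{2r})\setminus I_i,&r<i\le2r.\end{cases}$$
Note that $K_1,\dots,K_r$ are not random. Given these choices, take $y^i$ uniformly from $Q(z,K_i)$, independently for $i=1,\dots,2r$.

Say that $y^i$ is *kept* if $y^i_a=y^i_b$ and $y^i$ differs from $z$ somewhere in $I_i$. If $z_a\ne z_b$, let $S$ consist of $z$ and the kept vectors. Otherwise let $S=\{z\}$.

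The set $S$ is admissible. This is clear for a singleton. In the other case, $z$ is the only member whose values at $a$ and $b$ differ. Also $I_i\subset K_l$ for $l\ne i$, so a kept vector $y^i$ differs from all other members at some coordinate of $I_i$.

Now fix the family. We shall show that, with the stated probability, $z_a\ne z_b$ and every member containing $z$ also contains a kept vector. For a member $W$ and $i\le r$, let $g_i$ be the density of $W\cap Q(z,K_i)$. We classify the members that contain $z$:

- $W$ is *aligned* if $\{a,b\}$ is biased for $W\cap Q(z,K_i)$ for at least $(1-2\eta)r$ indices $i\le r$;
- $W$ is *light* if $g_i\le\theta$ for at least $\eta r$ indices $i\le r$;
- $W$ is *ordinary* if it is neither aligned nor light.

*Step 1: aligned members.* The number $\beta_i$ of biased pairs for $W\cap Q(z,K_i)$ depends only on $z|_{K_i}$. By (5.1) and Lemma 5.2,
$$\Pr\bigl(z\in W,\ \{a,b\}\text{ is biased for }W\cap Q(z,K_i)\bigr)\le\frac{\mathbb E[g_i\beta_i]}N\le\frac\kappa N.$$
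Sum over $i\le r$, apply Markov's inequality, and then sum over the family. Since $\kappa=\frac12+O((\lg L)/L)$, we obtain
$$\Pr(\text{some member is aligned})\le\frac{t\kappa}{(1-2\eta)N}\le\frac12-\frac1{2\sqrt L}+O\Bigl(\frac{\lg L}L\Bigr).\tag{5.3}$$

*Step 2: ordinary members.* Condition on $z$ and $\{a,b\}$, and let $W$ be ordinary. For at least $\eta r$ indices $i\le r$, the pair $\{a,b\}$ is not biased and $g_i>\theta$. For each such index,
$$\Pr(y^i\in W,\ y^i_a=y^i_b)\ge\eta\theta.$$
These events are independent, so they all fail with probability at most $\exp(-\eta^2\theta r)=\exp(-3L)\le m^{-3}$.

For each $i\le r$, the vector $y^i$ agrees with $z$ throughout $I_i$ with probability $2^{-2L}\le m^{-2}$. Thus, outside an event of probability at most $tm^{-3}+rm^{-2}=O(1/m)$, every ordinary member contains a kept vector $y^i$ with $i\le r$.

*Step 3: the number of light members.* By (5.1) and Markov's inequality, a given member is light with probability at most $\theta/\eta$. Hence
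$$\Pr(\text{more than }rL^9\text{ members are light})\le\frac{t\theta}{\eta rL^9}=O(1/L).\tag{5.4}$$

As in lower bounds for cover-free families [5], we cover the light members in batches. Whether a member is light depends on $z$ alone. By a fixed rule, split the light members into $r$ batches of size at most $L^9$, indexed by $i=r+1,\dots,2r$. If there are too many light members, let all batches be empty.

Let $T_i$ be the intersection of the members of batch $i$, with $T_i=Q$ for an empty batch. Then $T_i$ is a function of $z$ and contains $z$. It belongs to a fixed collection of at most $(t+1)^{L^9}\le2^{2L^{10}}$ sets.

*Step 4: covering a batch.* Fix $i>r$, and put
$$X_i=T_i\cap Q(z,K_i),\qquad Y_i=\{y\in X_i:y_a=y_b\}.$$
Densities and biases below refer to the subcube $Q(z,K_i)$. We exclude three events in turn.

(a) *The density of $X_i$ is at most $2^{-\Delta}$.* The set $K_i$ is independent of $z$. Applying (5.1) to each possible value of $T_i$ bounds the probability by $2^{2L^{10}-\Delta}=2^{-L^{10}}$.

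(b) *Event* (a) *does not occur, and $\{a,b\}$ is biased for $X_i$.* The pair is independent of $(z,K_i)$, which determines $X_i$. By Lemma 5.2 the probability is at most $2\Delta^2/N$.

(c) *Neither* (a) *nor* (b) *occurs, and both coordinates of $I_i$ are biased for $Y_i$.* Condition on $z$, $\{a,b\}$ and all blocks other than $I_i$. These data determine $K_i$, $Y_i$, and whether (a) or (b) occurs. If neither occurs, $Y_i$ has density at least $\eta2^{-\Delta}\ge2^{-2\Delta}$, and so it has at most $4\Delta$ biased coordinates. The block $I_i$ is a uniform pair among $|R|-2r+2\ge m/(2L)$ free coordinates. The probability is therefore at most $(8\Delta L/m)^2$.

The sum of these probabilities over all $i>r$ is $O(L^{20}/m)$. If none of the three events occurs, at least a fraction $\eta$ of $Y_i$ differs from $z$ on $I_i$. In that case, given $z$, $\{a,b\}$ and the blocks,
$$\Pr(y^i\text{ is kept and lies in }T_i)\ge\eta^22^{-\Delta}\ge2^{-2\Delta}.\tag{5.5}$$

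*Step 5: conclusion.* Let $E$ be the event that $z_a\ne z_b$, no member is aligned, and none of the exceptional events of Steps 2–4 occurs. Since $\Pr(z_a\ne z_b)=1/2$, the estimates above give
$$\Pr(E)\ge\frac1{2\sqrt L}-O\Bigl(\frac{\lg L}L\Bigr)\ge\frac1{4\sqrt L}.$$

The event $E$ is determined by the choices other than $y^{r+1},\dots,y^{2r}$. Given any such choices in $E$, the $r$ events in (5.5) are independent. They all occur with probability at least $2^{-2\Delta r}\ge2^{-6mL^8}$.

When they do, every member containing $z$ is ordinary or light and contains a kept vector. Kept vectors belong to $S$ and differ from $z$. The lemma follows, because $2^{-6mL^8}/(4\sqrt L)\ge2^{-7mL^8}$. ∎

*Proof of Theorem 5.1.* Say that a family *serves* $S$ if, for every $y\in S$, some member meets $S$ exactly in $\{y\}$. Draw $m^22^m2^{7mL^8}$ independent copies of the random set in Lemma 5.3. A fixed family of $t$ sets serves all of them with probability at most $\exp(-m^22^m)$. There are at most $2^{t2^m}$ families, and $t<m^2$. So there is an outcome for which no family of $t$ or fewer sets serves all the copies.

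Append all singletons of $Q$ to this outcome, and call the resulting list $S^1,\dots,S^H$. The number $H$ is even. Index rows and columns by $Q\cup\{w_1,\dots,w_H\}$, and define the row supports by
$$S_y=\{y,w_1\}\quad(y\in Q),\qquad S_{w_l}=S^l\cup\{w_l,w_{l+1}\}\quad(1\le l\le H),$$
where $w_{H+1}=w_1$. The order is $2^m+H\le2^{8mL^8}$, and the diagonal is full.

In the directed graph of the pattern, the $w_l$ form a cycle, and each $y\in Q$ has an arc to this cycle and an arc from it. Hence the pattern is irreducible. A direct cover, restricted to $Q$, serves every $S^l$. Therefore $\delta\ge t+1$.

It remains to give the isolating set. For $1\le c\le m$, let $u^c$ be the indicator vector of $\{y\in Q:y_c=1\}$. Let $v$ be the indicator vector of $Q$, and let $v'$ be that of $Q\cup\{w_l:l\text{ odd}\}$. Put
$$U=\{0,u^1,\dots,u^m,v,v',\mathbf 1\}.$$
Since $S^l$ is admissible, each entry $(w_l,y)$ with $y\in S^l$ is isolated by one of the following pairs:

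- $0,u^c$, if $y$ is the only member of $S^l$ with $y_c=1$;
- $v,u^c$, if $y$ is the only member with $y_c=0$;
- $u^a,u^b$, if $y$ is the only member with $y_a\ne y_b$.

The pair $0,v$ isolates the entries $(y,y)$. Each row contains at most one $w_l$ with odd index and at most one with even index. These entries are isolated by $v,v'$ and by $v',\mathbf 1$, respectively.

Thus $U$ is isolating. Lemma 4.2 gives $\delta\le\binom{m+4}2$, so $\sqrt{2\delta}=(1+o(1))m$. ∎

**Corollary 5.4.** *The largest value of $\delta$ among patterns with $\nu\le q$ is $(1-o(1))\binom q2$ as $q\to\infty$. There is also an absolute constant $c>0$ such that, for all large $n$,*
$$\frac{c\ln n}{(\ln\ln n)^8}\le\max_{M\text{ of order }n}\frac{\delta}{\nu}\le6\ln n.$$

*Proof.* The first assertion follows from Lemma 4.2 and Theorem 5.1 with $m=q-4$. Lemma 4.2 also gives $\delta\le6\rho\ln n+1\le6\nu\ln n$.

For the remaining bound, apply Theorem 5.1 with $m=\lfloor\lg n/(8\lceil\lg\lg n\rceil^8)\rfloor$. The pattern has order at most $n$, and we enlarge it to order $n$ by adding diagonal entries. Extend the point $0$ by zeros and the other points of $U$ by ones. The set remains isolating and $\delta$ does not decrease, so $\delta/\nu\ge m/3$ for large $n$. ∎

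## 6. Concluding remarks

The SFD algorithm reuses $F(x)$, and it takes differences between auxiliary points. Under the columnwise estimate (1.2), the first device is worth at most one evaluation. The second can reduce the cost of optimal direct determination from $\delta$ to $(1+o(1))\sqrt{2\delta}$, and no deterministic procedure can obtain (1.2) from fewer than $\sqrt{2\delta}$ values on any pattern.

The lower bound concerns the formation of one matrix satisfying (1.2). It does not restrict algorithms that converge without this estimate. Theorem 5.1 is asymptotic, and Corollary 5.4 shows that a large saving factor requires an order exponential in that factor. Example (1.3) shows that a strict saving already occurs at order four.

Algorithm 2.2 satisfies the secant equation $\bar Bs=F(\bar x)-F(x)$ when $U\subset\{0,1\}^n$ and the pairs used by each row, restricted to that row, form a path from $0$ to $\mathbf 1$. This is the case in (1.3). We have not determined whether the square root saving can be attained under this additional requirement.
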